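# Sequential Joint Scoring Rules: Zero-Sum Competition Across Several Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal can find their best action by scoring the conditional predictions of two informed agents against each other. We ask what happens when the same two agents advise on several decisions that lead to one outcome. An early disagreement then gives each agent a stake in the later decisions. With three or more outcomes, adding up smooth zero-sum scores can leave no equilibrium in which the best action is taken and honestly predicted. If chance also moves between decisions, no bounded zero-sum mechanism that uses only the course of play, the predictions, and the principal's ranking of them lets an honest agent impose a uniform cost on harmful lies.

We restore the guarantee by letting each agent place sealed bets against the other's next prediction. In every equilibrium, the principal then takes the right actions and both agents predict them honestly. For an expected-utility principal making $H$ decisions, an honest agent can make any lie that causes regret $r\le 1/32$ cost $\Omega(r/\min\{H,\log(1/r)\})$. This rate is optimal among bounded zero-sum mechanisms that follow the most optimistic prediction in every round.

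## 1 Introduction

A predictor who is paid for accuracy, and whose predictions guide a decision, has a reason to push that decision towards whatever is easiest to predict. Hudson (2025) removes this incentive by paying each of two predictors the difference between their scores. The principal follows the most optimistic prediction and never has to write down a utility function.

Outcomes usually depend on more than one decision. Even a single choice becomes a sequence in Hudson's search procedure, which repeatedly halves the set of actions using predictions about each half. It is natural to expect that the competition can simply be repeated.

Consider, however, a search over four actions. There are three outcomes, with utilities $1$, $\frac12$ and $0$. One half contains the best action $a^*$, with outcome distribution $(0.7,0,0.3)$, and an action $b$, with distribution $(0,1,0)$. The other half is worse. Both rounds use the Brier score, and agent 2 is honest.

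In the first round, agent 1 predicts $(0,1,0)$ for the better half, which is chosen on the strength of agent 2's prediction. In the second round, agent 1 predicts $(\frac12,\frac12,0)$ for $b$, so the principal takes $b$. Agent 1 loses $0.5$ on the second prediction and wins $1.58$ on the first. Agent 1 has been paid for making its own prediction come true.

### 1.1 Our Contribution

We first show that reweighting the rounds does not solve the problem. With three or more outcomes, no sum of smooth zero-sum scores works. With two outcomes and Brier scores, honesty is always an equilibrium exactly when each round carries at least as much weight as all earlier rounds together.

Our main negative result allows any decision rule and any bounded zero-sum score, provided that they use only the course of play, the predictions, and the principal's ranking of those predictions. With three outcomes, two rounds and a chance move between them, either honesty can lose, or a lie causing constant regret can be made arbitrarily cheap against an honest opponent. The conclusion fails if there are only two outcomes or no intermediate chance moves.

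Our main positive result adds one sealed bet per agent per round. It recovers Hudson's equilibrium guarantee for any number of rounds and arbitrary preferences. For expected-utility principals, we also determine up to a constant factor how expensive a harmful lie can be made under Hudson's decision rule with bounded zero-sum scores. The cost does not vanish as the number of rounds grows.

### 1.2 Related Work

Othman and Sandholm (2010) identified the conflict between scoring one predictor and acting on its predictions. Chen et al. (2011) avoid it by randomizing over all actions. Oesterheld and Conitzer (2020) avoid it by giving the expert a share of the principal's utility.

The closest work is Hudson (2025), whose Theorem 7 analyzes binary search by induction. The induction treats each later round as a fresh game, and so omits the stakes created by an earlier disagreement. Our Theorem 1 shows that this matters when the same agents' scores are added across rounds. Our Theorem 5 recovers the claimed logarithmic number of comparisons. Hudson, Sosis and Petrov (2026) use several stages of reporting before one decision, and scale scores by an unbounded factor when disagreement is small. Babichenko (2026) studies repeated competition in which each decision has its own observed outcome.

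Several of our ingredients are borrowed:

- Betting against a forecaster's future forecast goes back at least to Goldstein (1983). Chambers and Lambert (2021) develop dynamic elicitation for forecasts that do not affect the outcome.
- The rule that a bettor may never risk bankruptcy is that of Shafer and Vovk (2001).
- Following a disagreement to a checkable claim is standard in refereed games and debate (Feige and Kilian 1997; Irving et al. 2018).
- Prover-estimator debate (Brown-Cohen et al. 2026) rewards one player for spotting inconsistencies between the other's successive estimates, with stakes that vary geometrically across rounds. Its verifier can evaluate each step, whereas ours knows neither the transition probabilities nor the utility function.
- Our analysis uses the decomposition of an optimist's regret into Bellman errors (Jiang et al. 2017), a total variance bound of the kind in Azar et al. (2013), and the John–Nirenberg stopping argument (Garsia 1973). We prove the forms that we need.

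## 2 Background and Definitions

Let $\mathcal O$ be a finite set of outcomes. The principal moves through a finite tree for $H$ rounds. In round $t$ they are at a node $x_t$ and take an action $a_t$. Chance then draws the next node from a distribution determined by $(x_t,a_t)$. The final node is a leaf labeled with an outcome $o$. Shorter plays are padded with rounds that offer a single action.

In a *search tree*, chance only draws the final outcome. Binary search over $2^H$ actions is an example.

The principal has a strict total order $\succ$ on $\Delta(\mathcal O)$, with indifferences broken in advance. Pairs $(p,a)$ of a distribution and an action are ordered by $\succ$, and by a fixed order on actions when the distributions coincide. An *instance* consists of the tree, its probabilities, and $\succ$. Two risk-neutral agents know the instance. The mechanism is designed knowing only the tree.

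The true conditional distributions are defined backwards. At a leaf $x$, let $q_x$ be the point mass $e_o$ on its outcome. At any other node, let $q_{x,a}$ be the expectation of $q_{x'}$ over the node $x'$ that follows $(x,a)$. Let $a^*(x)$ be the action in the best pair $(q_{x,a},a)$, and set $q_x=q_{x,a^*(x)}$.

In round $t$, the agents simultaneously announce predictions $p_{i,t,a}\in\Delta(\mathcal O)$ for each available action. Nodes, predictions and actions are public. Agent $i$'s *proposal* is its best pair $(p_{i,t,a},a)$, and its *forecast* $f_{i,t}$ is the distribution in that pair. We set $f_{i,H+1}=e_o$. Hudson's *optimistic-max* decision rule takes the action in the better of the two proposals.

A *mechanism* specifies a decision rule, any additional messages, and final scores with $S_1+S_2=0$. An *equilibrium* is a Nash equilibrium in possibly randomized strategies. Orders, strategies and mechanisms are Borel measurable.

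A strategy is *honest* if it predicts $q_{x_t,a}$ for every available action after every history. A play is *correct* if, in every round, the principal takes $a^*(x_t)$ and both agents predict $q_{x_t}$ for it. Extending Hudson's definition, a mechanism is *quasi-strictly proper* if every instance has an equilibrium in honest strategies and every equilibrium is correct with probability one.

We also want to know how much a lie costs, since agents may care slightly about the decisions themselves. For this we assume that $\succ$ refines the expected utility $u\cdot p$ for some nonconstant $u:\mathcal O\to[0,1]$. The principal's *regret* is $u\cdot q_{x_1}-E[u(o)]$.

A mechanism with scores in $[-1,1]$ *deters regret $r$ at price $\pi$* if, in every such instance, each agent has an honest strategy whose expected score is

- at least $0$ against every opposing strategy, and
- at least $\pi$ against every opposing strategy that results in regret at least $r$.

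An agent facing this strategy will not choose to cause regret $r$ if its private stake in the play is less than $\pi$.

## 3 Theoretical Results

We begin with the direct extension of Hudson's rule. An *additive* mechanism uses the optimistic-max rule, and for $j\ne i$ pays
$$S_i=\sum_{t=1}^H \big[s_t(p_{i,t,a_t},o)-s_t(p_{j,t,a_t},o)\big],$$
where each $s_t$ is a strictly proper scoring rule. Write $s(p,q)$ for the expected score of $p$ under $q$. Call $s$ *smooth* if $p\mapsto s(p,p)$ has a continuous, positive definite Hessian on the relative interior of $\Delta(\mathcal O)$. Positive multiples of the log score and of the Brier score $-\|p-e_o\|^2$ are smooth.

**Theorem 1.** *Let $|\mathcal O|\ge3$. For any additive mechanism with smooth rules $s_1,s_2$, there is a binary search over four actions, with an expected-utility principal, in which no equilibrium is correct with probability one.*

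Proofs not given in this section are in Appendix A. Theorem 1 is stronger than the opening example, because the opponent may fight back in the second round by overstating $a^*$. A first-round disagreement of size $\varepsilon$ wins order $\varepsilon$ if the principal is diverted, and loses only order $\varepsilon^2$ otherwise. The deviator can therefore make the fight more expensive than its own possible loss.

With two outcomes there is a solution, but its stakes grow exponentially.

**Theorem 2.** *Let $|\mathcal O|=2$, and let $s_t$ be the Brier score multiplied by $w_t>0$. Honest reporting is an equilibrium of the additive mechanism in every $H$-round expected-utility instance if and only if*
$$w_t\ge w_1+\dots+w_{t-1}\qquad\text{for all }t\ge2.$$
*The condition is necessary even for binary search.*

Equal weights thus fail with eight actions, and the first round can carry at most a $2^{1-H}$ share of the total weight.

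### 3.1 Ordinal Mechanisms

One might hope to do better by canceling early scores, punishing inconsistency, or changing the decision rule. Call a mechanism *ordinal* if agents send only predictions, and its actions and scores depend only on the public history and the principal's ranking of all predictions made so far. It may randomize, and its scores may use the outcome. This class keeps the main attraction of Hudson's rule, which is that the principal only compares predictions.

**Theorem 3.** *Let $|\mathcal O|\ge3$. There is a two-round tree on which no ordinal mechanism with scores in $[-1,1]$ deters regret $1/100$ at a positive price.*

*Proof.* We use three outcomes and write
$$\langle\alpha,\beta\rangle=\Big(\tfrac13+\tfrac{\alpha}{30},\ \tfrac13+\tfrac{\beta}{30},\ \tfrac13-\tfrac{\alpha+\beta}{30}\Big).$$
For $k\in\{1,2\}$, principal $k$ has utility $1$ for outcome $k$ and $0$ otherwise, with some fixed tie-breaking. Fix $0<\eta\le\frac12$.

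The root has two actions. The *safe* action leads to a node whose only action yields $\langle0,0\rangle$. The *risky* action leads to one of six nodes. Four of them have a single action, and we name them by the distributions they yield:
$$E_1=\{\langle6,2\rangle,\langle-2,-6\rangle\},\qquad E_2=\{\langle2,6\rangle,\langle-6,-2\rangle\}.$$
The averages of these sets are $\langle2,-2\rangle$ and $\langle-2,2\rangle$.

The other two nodes, $T_1$ and $T_2$, have actions $b$ and $c$. The distributions at $T_1$ come in two versions:

| Version | $b$ | $c$ |
|---|---|---|
| high | $\langle2\eta,\,4+2\eta\rangle$ | $\langle0,-4\rangle$ |
| low | $\langle0,4\rangle$ | $\langle2\eta,\,-4+2\eta\rangle$ |

At $T_2$ the two coordinates are exchanged. At $T_k$, principal $k$ prefers $b$ in the high version and $c$ in the low version.

We define four instances. In both $\mathrm{High}_k$ and $\mathrm{Low}_k$, the principal is $k$ and the risky action leads to $T_k$ with probability $\frac12$.

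- In $\mathrm{High}_k$, both $T$ nodes are high, and each node of $E_k$ has probability $\frac14$. The true distribution for the risky action is $\langle1+\eta,1+\eta\rangle$.
- In $\mathrm{Low}_k$, both $T$ nodes are low, and each node of $E_{3-k}$ has probability $\frac14$. The true distribution for the risky action is $\langle-1+\eta,-1+\eta\rangle$.

The honest predictions at every node are the same in $\mathrm{High}_1$ and $\mathrm{High}_2$. Let agent 1 make these predictions in all four instances. Likewise, let agent 2 always make the predictions that are honest in both Low instances.

The two principals rank the first-round predictions identically. The mechanism therefore takes the risky action with the same probability $\lambda$ in all four instances. Regret is at least $\lambda/60$ in each Low instance and at least $(1-\lambda)/30$ in each High instance. Hence some instance has regret at least $1/90$.

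Now compare a uniformly random High instance with a uniformly random Low instance. After the safe action they look identical. After the risky action, in both cases:

- Each $T_k$ is reached with probability $\frac14$, and the principal there is $k$. The predictions and their ranking are therefore the same.
- Each node of $E_1\cup E_2$ is reached with probability $\frac18$. Its distribution has both coordinates at least $2$, or both at most $-2$. Both principals rank it above all first-round predictions, or both rank it below them.

So everything the mechanism sees before the outcome has the same law in the two cases. Given that information, the laws of the outcome differ in total variation by at most $4\eta/30\le\eta/4$. The expected scores in the two cases thus differ by at most $\eta/2$. Writing $\Pi$ for agent 2's expected score,
$$\Pi(\mathrm{Low}_1)+\Pi(\mathrm{Low}_2)-\Pi(\mathrm{High}_1)-\Pi(\mathrm{High}_2)\le\eta .$$

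The four signed terms are the expected scores of the honest agent in the four instances. If the mechanism deters regret $1/100$ at price $\pi$, all four are nonnegative and one is at least $\pi$. Hence $\pi\le\eta$, and $\eta$ was arbitrary. $\square$

In each instance, the dishonest agent's first prediction differs on average from its next forecast. The honest agent knows the direction of this error, but its honest predictions do not reveal it, and the mechanism cannot learn it from one draw.

### 3.2 Sealed Bets

We therefore let each agent name that direction. The *sealed-bet mechanism* uses the optimistic-max rule, and each agent $j$ starts with a balance of zero.

After $a_t$ is chosen, and before chance moves, agent $j$ submits a vector $\xi\in[-1,1]^{\mathcal O}$. The opponent $i$ never sees it during play. When $i$'s next forecast is known, $j$'s balance changes by
$$\xi\cdot\big(p_{i,t,a_t}-f_{i,t+1}\big).$$
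A bet is allowed only if the balance would stay at least $-1$ for every possible $f_{i,t+1}$. With final balances $G_1$ and $G_2$, the scores are
$$S_j=\tfrac12\big[\min(G_j,1)-\min(G_i,1)\big]\in[-1,1].$$
The mechanism treats agents and outcomes symmetrically, and consults the principal only to compare predictions.

**Lemma 4.** *Suppose that, with probability one, $f_{j,t}=q_{x_t}$ and $p_{j,t,a_t}=q_{x_t,a_t}$ in every round. Then $E[S_j]\ge\frac12E[\min(G_j,1)]$ in the sealed-bet mechanism.*

**Theorem 5.** *The sealed-bet mechanism is quasi-strictly proper, for any tree and any preferences $\succ$.*

Each round of binary search takes three comparisons. So in every equilibrium, the principal finds the best of $2^H$ actions with at most $3H$ comparisons.

**Theorem 6.** *For every $r\in(0,1]$, the sealed-bet mechanism deters regret $r$ at price*
$$\frac{r}{28\min\{H,\lceil\log_2(2/r)\rceil\}}.$$
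*Moreover, each agent has a single honest strategy that earns at least $r/(28L(L+1))$, where $L=\lceil\log_2(2/r)\rceil$, for all $r$ at once.*

To overrule an honest opponent, an agent must claim at least the best achievable utility. The honest agent bets against the overruling agent's forecast, in the direction $u$, for as long as that agent keeps overruling. At a constant stake, the expected winnings are at least proportional to the regret. The balance must stay bounded, however, and this costs a logarithm. No other scoring rule avoids this cost.

**Theorem 7.** *Let $|\mathcal O|\ge2$, $H\ge1$ and $0<r\le1/32$. There is an $H$-round tree on which no mechanism with the optimistic-max rule and scores in $[-1,1]$ deters regret $r$ at a price above*
$$\frac{32\,r}{\min\{H,\lfloor\log_2(1/(16r))\rfloor\}}.$$
*This holds even if the mechanism knows $u$ and allows arbitrary additional messages.*

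Finally, bets can be dispensed with if either feature of the construction in Theorem 3 is absent.

**Theorem 8.** *For each $r\in(0,1]$, an ordinal mechanism with the optimistic-max rule and scores in $[-1,1]$ deters regret $r$*

1. *at price $r^2/(2|\mathcal O|)$ on any search tree, including any tree with $H=1$;*
2. *at the first price in Theorem 6 on any tree, if $|\mathcal O|=2$.*

## 4 Discussion

Zero-sum scoring removes the agents' interest in the outcome only while their predictions agree. With one decision, the competition ends before a disagreement can be exploited. With several, the mechanism must also account for the stakes that earlier predictions create.

Our results concern two agents who both know the instance. The deterrence bounds describe play against an honest opponent, and we do not claim the same bounds for all approximate equilibria.

The logarithm in Theorem 7 is specific to the decision rule. The principal could instead hand every decision to the agent with the better first proposal, and let the other agent bet $u$ against that proposal, to be settled on the outcome. This is in the spirit of Oesterheld and Conitzer (2020), and makes a lie cost at least the regret it causes. It requires the principal to ignore one agent from then on, and leaves that agent's later predictions unscored.

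## Appendix A: Proofs

Let $\mathcal F_t$ contain everything that happens before the chance move of round $t$, including private messages.

When agent 2 is honest, the rule is optimistic-max, and the principal has utility $u$, we write
$$h_t=u\cdot q_{x_t},\qquad v_t=u\cdot f_{1,t},\qquad \gamma_t=h_t-u\cdot q_{x_t,a_t}\ge0 .$$
Then $h_{H+1}=v_{H+1}=u(o)$, and
$$E[h_{t+1}\mid\mathcal F_t]=h_t-\gamma_t. \tag{1}$$
In particular, the regret is $E\sum_t\gamma_t$.

Let $I_t=1$ if agent 1's proposal is strictly better than agent 2's, and $I_t=0$ otherwise. The decision rule gives
$$I_t=1\ \Rightarrow\ p_{1,t,a_t}=f_{1,t}\text{ and }v_t\ge h_t;\qquad I_t=0\ \Rightarrow\ \gamma_t=0\text{ and }v_t\le h_t. \tag{2}$$

### Additive Mechanism Proofs

**Proof of Theorem 1.** Let $g_t(p)=s_t(p,p)$ and $d_t(y,p)=s_t(y,y)-s_t(p,y)$. For interior $p$, properness gives
$$s_t(p,y)=g_t(p)+\nabla g_t(p)\cdot(y-p)$$
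(Gneiting and Raftery 2007). Hence $d_t(y,p)$ lies between two positive multiples of $\|p-y\|^2$ on any compact convex subset of the interior.

Also, $d_t(y,\cdot)$ is nondecreasing along segments from $y$. Indeed, if $p'=(1-\theta)y+\theta p$ with $0<\theta<1$, then
$$0\le s_t(p',p')-s_t(p,p')=(1-\theta)[s_t(p',y)-s_t(p,y)]+\theta[s_t(p',p)-s_t(p,p)],$$
and the last bracket is nonpositive.

Let the principal maximize the probability of outcome 1. Since $|\mathcal O|\ge3$, there are distinct interior distributions $y$ and $z$ that give this outcome the same probability. Let $e=e_1-e_2$, let $\varepsilon>0$ be small, and put $\lambda=\varepsilon^{3/4}$. One half $B$ contains $a^*$, with distribution $y$, and $b$, with distribution $z-\lambda e$. Both actions in the other half are worse.

Suppose an equilibrium is correct with probability one. Both agents then score zero, and agent 2's first proposal is $(y,B)$. Let agent 1 deviate as follows.

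- In round 1, it predicts $p=y+\varepsilon(z-y)$ for $B$ and the truth for the other half. Then $B$ is still chosen.
- In round 2, it predicts $y$ for $a^*$ and $z+\lambda e$ for $b$.

If $b$ is chosen, agent 1's conditional expected score is at least
$$-d_1(y,p)+\big(\nabla g_1(p)-\nabla g_1(y)\big)\cdot(z-\lambda e-y)-d_2(z-\lambda e,\,z+\lambda e).$$
This equals $\varepsilon\,(z-y)^{\top}\nabla^2g_1(y)(z-y)+o(\varepsilon)$, which is positive for small $\varepsilon$.

If $a^*$ is chosen, agent 2 must have overstated its probability of outcome 1 by at least $\lambda$. By monotonicity along segments, agent 1's conditional expected score is then at least
$$\Omega(\lambda^2)-d_1(y,p)=\Omega(\varepsilon^{3/2})-O(\varepsilon^2),$$
which is also positive for small $\varepsilon$.

Neither bound depends on agent 2's strategy. So for small $\varepsilon$ the deviation is profitable, a contradiction. $\square$

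**Proof of Theorem 2.** Normalize $u$ to take values $0$ and $1$, and identify a distribution with its probability of the better outcome. We drop the common factor of two in the Brier score.

Suppose the condition fails at round $t$. Take a binary search whose two best actions have probabilities $1>y>z$ and are first separated in round $t$. Before round $t$, agent 1 predicts $z$ for the half containing both. In round $t$, it predicts $y+\eta$ for the half containing the second-best action. All its other predictions are honest. Against an honest opponent, the second-best action is taken and agent 1 earns
$$(w_1+\dots+w_{t-1})(y-z)^2-w_t(y+\eta-z)^2.$$
This is positive for small $\eta>0$.

Now suppose the condition holds and agent 2 is honest. Put
$$z_t=E[u(o)\mid\mathcal F_t],\qquad \delta_t=h_t-\gamma_t-z_t,\qquad \kappa_t=(\delta_t+\gamma_t)^2-\delta_t^2 .$$
By (1), $\delta_t=E[\sum_{k>t}\gamma_k\mid\mathcal F_t]\ge0$, so $\kappa_t\ge0$.

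Agent 1's conditional expected score from round $t$ is $w_t[\delta_t^2-(p_{1,t,a_t}-z_t)^2]$. If $\gamma_t>0$, then (2) gives $p_{1,t,a_t}-z_t\ge\delta_t+\gamma_t$. If $\gamma_t=0$, then $\kappa_t=0$. In both cases this score is at most $w_t(\delta_t^2-\kappa_t)$.

We have $\delta_H=0$ and $\delta_t=E[\delta_{t+1}+\gamma_{t+1}\mid\mathcal F_t]$. Jensen's inequality gives $E\delta_t^2\le E\delta_{t+1}^2+E\kappa_{t+1}$, and so $E\delta_t^2\le\sum_{k>t}E\kappa_k$. Therefore
$$E[S_1]\le\sum_{k=1}^H\Big(\sum_{t<k}w_t-w_k\Big)E\kappa_k\le0 .$$
The same holds with the agents exchanged. $\square$

### Sealed Bet Proofs

**Proof of Lemma 4.** The opponent's bet in round $t$ is $\mathcal F_t$-measurable and multiplies $q_{x_t,a_t}-q_{x_{t+1}}$, which has conditional mean zero. Hence $E[\min(G_i,1)]\le E[G_i]=0$. $\square$

**Proof of Theorem 5.** By Lemma 4, reporting honestly and never betting guarantees an expected score of at least zero. So this profile is an equilibrium, and both agents expect exactly zero in every equilibrium.

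Fix an equilibrium. We show by induction on $t$ that both proposals in round $t$ are almost surely $(q_{x_t},a^*(x_t))$. This implies that play is correct. Assume the claim for all rounds before $t$.

Let agent $j$ deviate as follows. Before round $t$, it makes its equilibrium predictions, privately simulating its equilibrium bets but not placing them. From round $t$ on, it predicts honestly. Bets are sealed and predictions are simultaneous, so the node $x_t$ and agent $i$'s round-$t$ predictions have the same joint law as in equilibrium. By the inductive hypothesis, Lemma 4 applies to $j$.

Under this deviation, fix $k\ge t$ and let
$$\Delta=p_{i,k,a_k}-f_{i,k+1}.$$
Let $\mu$ be the conditional expectation of $\Delta$ given the public history through $a_k$.

Agent $j$ can add the single bet $\xi=\mu/2$ in round $k$ without changing the law of the public history. This bet wins or loses at most $1$, so it is allowed and the cap does not bind. By Lemma 4, it gives $j$ an expected score of at least $\frac14E\|\mu\|^2$. No deviation is profitable, so $\mu=0$ almost surely.

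Still under the deviation, we now work backwards from $k=H$ to $k=t$. Suppose that $f_{i,k+1}=q_{x_{k+1}}$ almost surely, as holds by definition for $k=H$. Then $\mu=0$ gives $p_{i,k,a_k}=q_{x_k,a_k}$.

Both agents therefore predict the truth for $a_k$, and the best pair announced in round $k$ is $(q_{x_k,a_k},a_k)$. Since $j$ also announces $(q_{x_k},a^*(x_k))$, we must have $a_k=a^*(x_k)$. Agent $i$ announces this same best pair, so it is $i$'s proposal and $f_{i,k}=q_{x_k}$.

At $k=t$, we find that $i$'s proposal is $(q_{x_t},a^*(x_t))$ under the deviation, and hence in equilibrium. Exchanging the agents completes the induction. $\square$

**Proof of Theorem 6.** By symmetry, let agent 2 be the honest agent. Fix stakes $c_1,c_2,\ldots\ge0$ with $\sum_\ell c_\ell\le\frac17$.

*The strategy.* Let
$$N_t=\sum_{k\le t}I_k(h_k-h_{k+1}),\qquad N_0=0.$$
Set $\tau_1=1$. Let $\tau_{\ell+1}$ be the first round $t>\tau_\ell$ with
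$$I_t=0\quad\text{and}\quad|N_{t-1}-N_{\tau_\ell-1}|\ge6,$$
or $\infty$ if there is none. *Epoch* $\ell$ consists of the rounds $\tau_\ell\le t<\tau_{\ell+1}$, and $\ell(t)$ denotes the epoch of round $t$. In round $t$, agent 2 bets $c_{\ell(t)}I_tu$. This uses only information available at that time.

*The balance.* Call a maximal interval of rounds with $I_t=1$ a *run*. Each run lies within one epoch. At the start of a run, $N$ is within $6$ of its value at the start of the epoch. During the run its increments telescope, so it moves by at most $1$. Thus $N$ stays within $7$ of its starting value throughout each epoch, and
$$C_t=\sum_{k\le t}c_{\ell(k)}I_k(h_k-h_{k+1})\quad\text{satisfies}\quad|C_t|\le7\sum_\ell c_\ell\le1 .$$

By (2), the bets in a completed run $[\alpha,\beta]$ of epoch $\ell$ pay
$$c_\ell(v_\alpha-v_{\beta+1})\ge c_\ell(h_\alpha-h_{\beta+1}).$$
So the balance is at least $C$ between runs and at the end of play.

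During a run starting at $\alpha$, whatever forecast agent 1 makes next, the balance is at least
$$C_{\alpha-1}-c_\ell\ge-7\sum_{k<\ell}c_k-6c_\ell-c_\ell\ge-1 .$$
All the bets are therefore allowed, and $\min(G_2,1)\ge C_H$.

Let $R_\ell$ be the expected sum of $\gamma_t$ over epoch $\ell$. The regret is $\sum_\ell R_\ell$. Lemma 4, (1) and (2) give
$$E[S_2]\ge\tfrac12E[C_H]=\tfrac12\sum_\ell c_\ell R_\ell\ge0. \tag{3}$$

*Late epochs are rare.* Let $m_t=h_{t+1}-(h_t-\gamma_t)$. By (1), these are martingale differences. Since $h_t\le1$ and $\gamma_t\ge0$,
$$E[m_t^2\mid\mathcal F_t]=E[(1-h_{t+1})^2\mid\mathcal F_t]-(1-h_t+\gamma_t)^2\le E[(1-h_{t+1})^2\mid\mathcal F_t]-(1-h_t)^2 .$$

Condition on $\mathcal F_{\tau_\ell}$, on the event $\tau_\ell<\infty$. Telescoping this inequality and (1) shows that $\sum_{t\ge\tau_\ell}m_t^2$ and $\sum_{t\ge\tau_\ell}\gamma_t$ each have conditional expectation at most $1$.

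By Markov's inequality, $\sum_{t\ge\tau_\ell}\gamma_t\ge4$ has probability at most $\frac14$. By Kolmogorov's maximal inequality for martingales, the partial sums of $I_tm_t$ from $\tau_\ell$ reach absolute value $2$ with probability at most $\frac14$. The increments of $N$ are $I_t(\gamma_t-m_t)$, so a new epoch requires one of these two events. It follows that
$$\Pr(\tau_{L+1}<\infty)\le2^{-L},\qquad\text{and hence}\qquad\sum_{\ell>L}R_\ell\le2^{-L}.$$
The last sum is zero when $L\ge H$.

*Choosing the stakes.* Let $L=\min\{H,\lceil\log_2(2/r)\rceil\}$. If the regret is at least $r$, then $\sum_{\ell\le L}R_\ell\ge r/2$. Take $c_\ell=1/(7L)$ for $\ell\le L$ and $c_\ell=0$ afterwards. Then (3) gives the price $r/(28L)$.

For the second claim, take $c_\ell=1/(7\ell(\ell+1))$, which does not depend on $r$, and apply the same bound with $L=\lceil\log_2(2/r)\rceil$. $\square$

**Proof of Theorem 7.** Let $L$ be the denominator in the statement, and put $\varepsilon=16r/L\le2^{-L}$. We use two outcomes, with utilities $0$ and $1$, and identify distributions with their expected utilities.

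The tree has a path of nodes $y_1,\dots,y_{L+1}$, and reaching $y_{L+1}$ yields utility $1$. At $y_\ell$, for $\ell\le L$, the actions are *go* and *quit*, labeled so that ties favor going. Going leads either to $y_{\ell+1}$ or to an exit with sure utility $z_\ell$. We set $z_\ell=0$ if $L-\ell$ is even, and $z_\ell=1$ otherwise.

Define
$$n_\ell=2^{1-\ell},\qquad n'_1=1,\qquad n'_\ell=n_\ell+\varepsilon\quad(2\le\ell\le L+1).$$
In instance $W$, going leads to $y_{\ell+1}$ with probability $\frac12$. In instance $W'$, it does so with probability $\theta_\ell=n'_{\ell+1}/n'_\ell$. Starting from $V_{L+1}=1$, let
$$g_\ell=\tfrac12V_{\ell+1}+\tfrac12z_\ell,\qquad g'_\ell=\theta_\ell V_{\ell+1}+(1-\theta_\ell)z_\ell,\qquad V_\ell=\max(g_\ell,g'_\ell).$$
In both instances, quitting at $y_\ell$ yields utility $1$ with probability $V_\ell$. So the optimal value at $y_\ell$ is $V_\ell$ in both. The honest prediction for going is $g_\ell$ in $W$ and $g'_\ell$ in $W'$.

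Suppose the mechanism deters regret $r$ at price $\pi$. Let agent 2 use its deterring strategy for $W$, and let agent 1 use its deterring strategy for $W'$. Run this pair in both instances. At each $y_\ell$, the best prediction for going is $V_\ell$, so the principal always goes.

We first bound the regret in $W$. The quantity $n_\ell(\theta_\ell-\frac12)$ equals $\varepsilon$ for $\ell=1$, and for $\ell\ge2$ it equals
$$\frac{\varepsilon n_\ell}{2(n_\ell+\varepsilon)}\ge\frac\varepsilon4 .$$
Whenever $z_\ell=0$, we have $V_{\ell+1}\ge\frac12$, because either $\ell=L$ or $z_{\ell+1}=1$. There are at least $L/2$ such indices, so the regret is
$$\sum_{\ell=1}^L n_\ell(V_\ell-g_\ell)\ \ge\sum_{\ell:\,z_\ell=0}n_\ell\big(\theta_\ell-\tfrac12\big)V_{\ell+1}\ \ge\ \frac{L\varepsilon}{16}=r .$$
Agent 2's expected score is therefore at least $\pi$ in $W$. In $W'$ it is at most $0$, by the choice of agent 1's strategy.

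The laws of the path in the two instances differ only by moving probability $\varepsilon$ from the first exit to $y_{L+1}$. Given the path, all messages and scores have the same law in both, since the strategies are the same and the actions never vary. Scores lie in $[-1,1]$, so $\pi\le2\varepsilon=32r/L$. $\square$

### Proofs Without Bets

**Proof of Theorem 8.** For the first part, call agent $i$ *inconsistent* if $f_{i,t+1}\ne p_{i,t,a_t}$ for some $t<H$. If exactly one agent is inconsistent, it pays $1$ to the other. If both are, the scores are zero. Otherwise, each agent receives half the difference between its own last-round Brier score and its opponent's.

On a search tree, an honest agent 2 is consistent. Condition on the history before the outcome, and let $\rho=h_1-u\cdot q_{x_H,a_H}\in[0,1]$. We claim that agent 2's conditional expected score is at least $\rho^2/(2|\mathcal O|)$. This is immediate if agent 1 is inconsistent or $\rho=0$.

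Otherwise, let $t$ be the first round with $\gamma_t>0$. By (2), $I_t=1$ and $v_t\ge h_t=h_1$. If $t<H$, consistency gives $v_{t+1}=v_t\ge h_1>h_{t+1}$, so $I_{t+1}=1$. Repeating this argument gives $u\cdot p_{1,H,a_H}\ge h_1$.

By Cauchy–Schwarz, $\|p_{1,H,a_H}-q_{x_H,a_H}\|^2\ge\rho^2/|\mathcal O|$, which proves the claim. The regret is $E[\rho]$, so Jensen's inequality gives the stated price.

For the second part, take $u$ to be the indicator of the better outcome, which can only increase regret. Let the mechanism place the bets from the proof of Theorem 6 on behalf of each agent, using the utility of that agent's own forecast in place of $h_t$.

The proof that these bets are allowed used only the comparison of the two proposals and the fact that all utilities lie in $[0,1]$. It therefore holds for arbitrary reports. For an honest agent, the bets are exactly those analyzed in Theorem 6, so the same price applies.

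Finally, the resulting scores are ordinal. If any two predictions in the play differ, their ranking identifies the better outcome. If all predictions coincide, neither agent ever has a strictly better proposal, and both scores are zero. $\square$
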